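\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nd}{N_{\mathrm{d}}}
\newcommand{\Na}{N_{\mathrm{a}}}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Practical Stability of Gait Switching: One Induction for Fixed and Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Narkhede, Motahar, Veer and Poulakakis on discrete-time switching among finitely many maps with distinct fixed points. Each map has a local exponential Lyapunov function, and the switching signal obeys a bound on its average dwell time, or on its fixed dwell time counted from the initial instant. The theorem confines solutions that start in an explicit intersection of sublevel sets to an explicit union of sublevel sets, provided that this union lies in a region where all the Lyapunov functions are valid. We obtain both cases, with the original constants, from a single induction. It estimates the current state from the last time at which a map was engaged inside the set of initial conditions, and it verifies along the way that the local Lyapunov inequalities apply. The proof uses only the definitions.
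\end{abstract}

\section{Introduction}

A walking robot can be steered by choosing, at each stride, one gait from a finite library. Even if every gait is stable, a sequence of them need not be, since each change of gait interrupts convergence to one equilibrium and begins a transient toward another. A planner therefore needs a rule that says how often it may change gaits, together with a set that is guaranteed to contain the state when the rule is followed.

\subsection{Main theme and relation to prior work}

Narkhede, Motahar, Veer and Poulakakis~\cite[Theorem~1]{source} supply two such rules for gaits with local exponential Lyapunov functions. One prescribes a fixed dwell time and the other an average dwell time. Each comes with an explicit trapping set, which must fit inside the region where the Lyapunov functions are valid. The two rules are justified by separate arguments in~\cite[Appendix~B]{source}.

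This paper derives both from one argument. To bound the state at a given stride, we look \emph{back} to the last time at which a gait was engaged while the state lay in the set $\Omega_0$ of admissible initial conditions. At every later switch the Lyapunov functions are comparable, so the classical dwell-time product applies without interruption. The theorem and its set constructions belong to~\cite{source} and the work it builds on; our contribution is the shorter proof.

\subsection{Related work}

We recall the earlier proofs and the origins of the ideas used here.

\subsubsection{Dwell time and a common equilibrium}
Average dwell time is due to Hespanha and Morse~\cite{HM}; see also~\cite[Chapter~3]{Liberzon}. If a Lyapunov function contracts by $\lambda$ per step and grows by at most $\mu$ per switch, then $t$ steps with $s$ switches multiply it by at most $\mu^s\lambda^t$. Our proof ends with this standard computation.

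\subsubsection{Switching among distinct equilibria}
Alpcan and Ba\c{s}ar~\cite{AB} obtained trapping sets under a fixed dwell time. Related results cover discrete time~\cite{MVP}, invariant sets~\cite{DC} and affine systems~\cite{DEJ}. Closest to~\cite{source} are the average dwell-time theorems of Veer and Poulakakis, in global~\cite{VP} and local~\cite{VPlocal} form. These also allow disturbances, which we do not consider.

The average dwell-time proofs in~\cite{VP,source} run forward in time. They introduce the first switch at which the Lyapunov functions cannot be compared, prove an auxiliary estimate up to that switch, distinguish whether or not it ever occurs, and restart the argument each time it does. For fixed dwell time,~\cite{source} gives a second argument, which shows by contradiction that every switch occurs in $\Omega_0$. The proof below needs no auxiliary claim, no distinction between finite and infinite stopping indices, no restart, and no second argument.

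\subsubsection{Estimates above a threshold}
Applying a dwell-time estimate only while the state is outside a threshold set is a familiar device in input-to-state stability; see, for instance,~\cite{HLT}. Likewise, the backlog of a queue with bursty arrivals is usually bounded by looking back to the last time the queue was empty~\cite{Cruz}. We borrow this idea, and restrict the look-back to the times at which a gait is engaged.

\subsubsection*{Notation}
We write $\mathbb{Z}_+=\{0,1,2,\dots\}$, and time intervals consist of integers. The interior of a set $A$ in the state space is $\intr A$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

\section{Overview: Looking Back Along a Solution}

This section describes the problem and the reasons for the form of the proof.

\subsection{Problem formulation: Switching among stride maps}

Let $\cP$ be a finite set of gaits and $\cS\subset\mathbb{R}^n$ the state space. Gait $p$ is described by a stride map $P_p:\cS\to\cS$ with fixed point $x_p^*$. A switching signal $\sigma:\mathbb{Z}_+\to\cP$ generates the solution
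\begin{equation}\label{eq:system}
x_{k+1}=P_{\sigma(k)}(x_k).
\end{equation}
Given a local Lyapunov function $V_p$ for each gait, we seek a bound on $V_{\sigma(k)}(x_k)$ that is uniform in $k$.

\subsection{Difficulties and their resolution}

\subsubsection{Comparing Lyapunov functions}
When $x_r^*\neq x_p^*$, the ratio $V_r/V_p$ is unbounded near $x_p^*$. However, $\Omega_0$ contains a neighborhood of every fixed point, and on $\Omega_0$ all the $V_p$ have a common upper bound. A switch inside $\Omega_0$ thus makes the earlier history irrelevant, and only the most recent such switch matters.

\subsubsection{Treating both kinds of dwell time}
Under a fixed dwell time $\Nd$, an arbitrary interval $(j,k]$ can contain more than $(k-j)/\Nd$ switches. Allowing for the extra switch would enlarge the trapping set. There is no excess when a gait is engaged at time $j$, which is why we look back only to such times. Fixed dwell time then behaves as average dwell time with chatter bound \emph{zero}.

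\subsubsection{Staying in the region of validity}
The Lyapunov inequalities are local. Arguing by induction on $k$ lets the bound at earlier strides justify their use at the current one.

\section{Practically Stable Switching}

We now state the theorem, using the notation of~\cite{source}.

\subsection{Preliminaries and definitions}

The relevant notion of stability goes back to LaSalle and Lefschetz~\cite{LL}.

\begin{definition}\label{def:practical}
Given a compact set $\Omega$ and a subset $\Omega_0\subset\Omega$, call \eqref{eq:system} \emph{practically stable} with respect to $\Omega_0$ and $\Omega$ if no solution that starts in $\Omega_0$ leaves $\Omega$.
\end{definition}

\begin{definition}\label{def:lyap}
A continuous function $V_p$ is an \emph{exponential Lyapunov function} for $P_p$ on an open set $\cD_p\ni x_p^*$, with rate $\lambda_p\in(0,1)$, if there are $\underline{\alpha}_p,\overline{\alpha}_p\in\mathcal{K}_\infty$ such that every $x\in\cD_p$ satisfies
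\begin{gather*}
\underline{\alpha}_p(\|x-x_p^*\|)\le V_p(x)\le\overline{\alpha}_p(\|x-x_p^*\|),\\
V_p(P_p(x))\le\lambda_pV_p(x).
\end{gather*}
\end{definition}

A \emph{switch} is a time $k\ge1$ with $\sigma(k)\neq\sigma(k-1)$. List the switches, finitely or infinitely many, as $k_1<k_2<\cdots$, and put $k_0=0$. We call $k_0,k_1,\dots$ the \emph{engagement times}.

\begin{definition}\label{def:dwell}
Let $\sigma$ be a switching signal.
\begin{enumerate}[(i)]
\item It has \emph{dwell time} $\Nd>0$ if consecutive engagement times differ by at least $\Nd$.
\item It has \emph{average dwell time} $\Na>0$ with \emph{chatter bound} $N_0>0$ if, for all integers $0\le\underline{k}\le\overline{k}$, the interval $[\underline{k},\overline{k})$ contains at most $N_0+(\overline{k}-\underline{k})/\Na$ switches.
\end{enumerate}
\end{definition}

Part (i) includes $k_1\ge\Nd$. This is the convention used in the proof in~\cite[Appendix~B]{source}, and Section~\ref{sec:example} shows that it is necessary. Part (ii) is the standard condition, as in~\cite{VP}; every signal that satisfies the version printed in~\cite[Definition~3]{source} satisfies it.

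\subsection{Main result: Sublevel sets and dwell-time bounds}\label{sec:sets}

Suppose that every gait has a function $V_p$ as in Definition~\ref{def:lyap}, and let $\lambda=\max_p\lambda_p$. Write
\begin{equation*}
\cM_p(a)=\{x \mid V_p(x)\le a\},\qquad \cM(a)=\bigcup_{p\in\cP}\cM_p(a).
\end{equation*}
As in~\cite{source}, each basin of attraction is estimated by a compact set $\cM_p(\overline{\kappa}_p)\subset\cD_p$, and the common region of validity is
\begin{equation*}
\cN=\bigcap_{p\in\cP}\intr\cM_p(\overline{\kappa}_p).
\end{equation*}
Fix $\kappa>0$ for which the following define real numbers:
\begin{align}
\omega&=\max_{p\in\cP}\ \max_{x\in\cM(\kappa)}V_p(x),\label{eq:omega}\\
\mu&=\max_{p,r\in\cP}\ \sup_{x\in\cN\setminus\intr\cM_p(\kappa)}\frac{V_r(x)}{V_p(x)}.\label{eq:mu}
\end{align}
The denominators in \eqref{eq:mu} are at least $\kappa$ by continuity, and taking $r=p$ shows that $\mu\ge1$. Finally, set
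\begin{equation*}
\Omega_0=\bigcap_{p\in\cP}\cM_p(\omega),\qquad
\overline{N}=\frac{\ln\mu}{\ln(1/\lambda)}.
\end{equation*}
Thus $\overline{N}$ is the time needed for contraction at rate $\lambda$ to cancel one factor $\mu$.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
In the setting above, the following hold.
\begin{enumerate}[(i)]
\item If $\cM(\omega)\subset\cN$ and $\sigma$ has dwell time $\Nd\ge\overline{N}$, then \eqref{eq:system} is practically stable with respect to the compact sets $\Omega_0$ and $\Omega=\cM(\omega)$.
\item If $\cM(\mu^{\overline{N}_0}\omega)\subset\cN$ for some $\overline{N}_0\ge1$, and $\sigma$ has average dwell time $\Na\ge\overline{N}$ with chatter bound $N_0\le\overline{N}_0$, then \eqref{eq:system} is practically stable with respect to the compact sets $\Omega_0$ and $\Omega=\cM(\mu^{N_0}\omega)$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The statement in~\cite{source} also assumes that every $x_p^*$ lies in $\cN$; this follows from either inclusion above, because $V_p(x_p^*)=0$. As a by-product, inequality \eqref{eq:step} of the proof shows that, for $k\ge1$, the level defining $\Omega$ may be multiplied by $\lambda$ in both parts.

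\subsection{Example: The role of the first interval}\label{sec:example}

Take $\cS=\cD_p=\mathbb{R}$, $\cP=\{-1,1\}$ and
\begin{equation*}
P_p(x)=p-\tfrac45(x-p),\qquad V_p(x)=|x-p|.
\end{equation*}
With $\lambda_p=4/5$, $\overline{\kappa}_p=10$ and $\kappa=2$, we get $\cN=(-9,9)$, $\omega=4$, $\mu=2$, $\Omega_0=[-3,3]$ and $\cM(\omega)=[-5,5]\subset\cN$. Let $x_0=-3$, $\sigma(0)=1$, and $\sigma(k)=-1$ for $k\ge1$. Then $x_1=21/5$ and $x_2=-129/25\notin\cM(\omega)$. This signal switches only once. Hence no condition on the gaps between switches alone can yield the conclusion of Theorem~\ref{thm:main}(i): the dwell time must also be counted from $k_0=0$.

\section{Conclusion}

This paper showed that the fixed and average dwell-time guarantees of~\cite{source} follow, under the same hypotheses and with the same sets, from one induction. The two kinds of signal enter the argument only through a count of the switches that follow an engagement time, and the two counts have the same form.

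\appendices
\section{Proof of Theorem~\ref{thm:main}}

\subsection{The hypotheses in a common form}

Put $(c,\tau)=(0,\Nd)$ in part (i) and $(c,\tau)=(N_0,\Na)$ in part (ii). Since $\mu\ge1$ and $\tau\ge\overline{N}$, in both parts
\begin{equation}\label{eq:common}
\Omega_0\subset\Omega=\cM(\mu^c\omega)\subset\cN
\quad\text{and}\quad \mu^{1/\tau}\lambda\le1.
\end{equation}
The sets $\cM_p(\omega)$ and $\cM_p(\mu^c\omega)$ therefore lie in the compact set $\cM_p(\overline{\kappa}_p)$, on which $V_p$ is continuous. So they are compact, and so are $\Omega_0$ and $\Omega$.

By \eqref{eq:omega}, $\Omega_0$ contains every $\cM_p(\kappa)$. Hence \eqref{eq:mu} gives
\begin{equation}\label{eq:jump}
V_r(x)\le\mu V_p(x)\quad\text{for all } x\in\cN\setminus\Omega_0,\ p,r\in\cP.
\end{equation}
If $j\le k$ and $j$ is an engagement time, the number $s$ of switches in $(j,k]$ satisfies
\begin{equation}\label{eq:count}
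s\le c+(k-j)/\tau.
\end{equation}
In part (i), each of these switches comes at least $\Nd$ after the preceding engagement time, so $k-j\ge s\Nd$. In part (ii), this is Definition~\ref{def:dwell} for the interval $[j+1,k+1)$.

\subsection{The induction}

Let $x_0\in\Omega_0$ and write $v_k=V_{\sigma(k)}(x_k)$. We show by strong induction on $k\ge0$ that $v_k$ is defined and $v_k\le\mu^c\omega$, which implies $x_k\in\Omega$.

Assume this at all times before $k$. For $1\le i\le k$ we have $x_{i-1}\in\Omega\subset\cN$, so Definition~\ref{def:lyap} gives
\begin{equation}\label{eq:step}
V_{\sigma(i-1)}(x_i)\le\lambda v_{i-1}\le\lambda\mu^c\omega.
\end{equation}
Thus $x_0,\dots,x_k$ all lie in $\Omega\subset\cN$, and $v_k$ is defined.

Let $j\le k$ be the last engagement time with $x_j\in\Omega_0$. It exists because time $0$ qualifies, and it satisfies $v_j\le\omega$. If $i\in(j,k]$ is not a switch, \eqref{eq:step} gives $v_i\le\lambda v_{i-1}$. If it is a switch, then $x_i\notin\Omega_0$ by the choice of $j$, so \eqref{eq:jump} and \eqref{eq:step} give $v_i\le\mu\lambda v_{i-1}$. Chaining these inequalities, and then using \eqref{eq:count} and \eqref{eq:common}, we obtain
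\begin{equation*}
v_k\le\mu^s\lambda^{k-j}\omega\le\mu^c\bigl(\mu^{1/\tau}\lambda\bigr)^{k-j}\omega\le\mu^c\omega.
\end{equation*}
This completes the induction and proves both parts. \hfill$\blacksquare$

\end{document}
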